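# MEAN-SQUARE SENSITIVITY ANALYSIS USING BARRIER METHODS: A SHARP CRITERION AND A LOWER BOUND FOR SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

Fiacco showed that differentiating the minimizer of a barrier function recovers the sensitivity of a nondegenerate solution of a nonlinear program. We ask which barriers still do so, in mean square over the parameter, without linear independence or strict complementarity. The problems considered have $C^2$ data and satisfy the Mangasarian–Fromovitz condition and the strong second order condition for every multiplier. Among barriers $\varphi$ for which $t\varphi''/|\varphi'|$ lies between 1 and a constant, the estimates converge in mean square on all such problems if and only if $\varphi'(t)/(t\varphi'(t^2))\to0$ as $t\downarrow0$. Inverse powers meet this criterion and the logarithm does not, although for a scalar parameter all these barriers give the correct limit outside a countable set. For each $\nu$, a two-variable convex problem in the class defeats *every* $\nu$-self-concordant barrier. On a quartic variant, which violates the second order condition, the mean-square error of every self-concordant barrier tends to infinity, while that of the inverse barrier tends to zero.

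## 1. Introduction

This paper examines how far Fiacco's technique [4] for estimating sensitivities extends to degenerate problems. Let $x(\epsilon)$ be a local solution of a nonlinear program with parameter $\epsilon$, and let $x_r(\epsilon)$ be the nearby minimizer of $f+r\sum\varphi(g_i)$. The technique estimates $x'(\epsilon)$ by $x_r'(\epsilon)$.

In [4] the estimates are shown to converge locally uniformly as $r\downarrow0$, for $\varphi=-\ln$, under linear independence, strict complementarity and second order sufficiency. The logarithm is presented there as a convenient choice among many, and an analysis over whole ranges of the parameter is suggested. Over a range, however, the binding constraints may change, and where they do the hypotheses fail. The choice of barrier then turns out to matter.

We assume $C^2$ data, the Mangasarian–Fromovitz condition, and the strong second order condition for every multiplier. Call $\varphi\in C^2(0,\infty)$ *admissible* if $\varphi'<0$ and, for some constant $b$,

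$$1\le t\varphi''(t)/|\varphi'(t)|\le b\qquad(t>0).\tag{1.1}$$

For a scalar parameter, the main results are as follows.

(1) An admissible barrier gives $\int|x_r'-x'|^2\,d\epsilon\to0$ locally, on every such problem, if and only if

$$\lim_{t\downarrow0}\frac{\varphi'(t)}{t\,\varphi'(t^2)}=0.\tag{1.2}$$

The ratio equals $t^q$ for $\varphi=t^{-q}$, $q>0$, which includes Carroll's inverse barrier [3]. It equals 1 for the logarithm.

(2) For each $\nu$ there is a convex quadratically constrained problem of this class, with two variables and three constraints, on which mean-square convergence fails for every $\nu$-self-concordant barrier. The barrier need not be separable and may be tailored to the problem.

(3) For every admissible barrier, the estimates converge at all but countably many $\epsilon$, and in $L^p$ for $1\le p<2$. Any surviving squared error is concentrated at the corners of the optimal value function, and we bound it with the best possible constant.

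Much is known about the solution itself under these hypotheses. It is continuous [8] and directionally differentiable [16], but need not be Lipschitz [14]; see the survey [12]. The logarithmic trajectory of a fixed degenerate problem is studied in [18]. For derivatives of the trajectory with respect to $\epsilon$, the closest result known to us is that of Schechtman [15], which gives convergence on a dense open set for families definable in an o-minimal structure. Results (1) and (2) concern convergence in norm, and our counterexamples have polynomial data. The pointwise part of (3) requires no definability.

Section 2 derives the basic estimates, and Section 3 proves the convergence theorems. The lower bounds and the extension to vector parameters are in Section 4. Sections 5 and 6 comment on computation and on related work.

## 2. First order analysis of a degenerate local solution

Consider, for $x\in\mathbb R^n$, scalar $\epsilon$ and finite index sets $I$ and $E$, the problem

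$$\mathrm P(\epsilon)\qquad \min_x f(x,\epsilon)\quad\text{s.t.}\quad g_i(x,\epsilon)\ge0\ \ (i\in I),\qquad g_i(x,\epsilon)=0\ \ (i\in E).$$

Write $p=(x,\epsilon)$ and $L(p,u)=f-\sum u_ig_i$. The operator $\nabla$ acts on $x$, the operator $D$ acts on $p$, and $L_\epsilon=\partial L/\partial\epsilon$. For $\xi\in\mathbb R^n$ put $\hat\xi=(\xi,1)$. A subscript $x$ on a vector selects its first $n$ components. Let $S(u)=E\cup\{i\in I:u_i>0\}$.

The following assumptions are made at a feasible point $x^*$ of $\mathrm P(0)$.

(i) The problem functions are $C^2$ near $(x^*,0)$.

(ii) The Mangasarian–Fromovitz condition holds: the $\nabla g_i$ $(i\in E)$ are independent, and some vector orthogonal to them has positive inner product with every binding inequality gradient.

(iii) The set $\Lambda(0)$ of Kuhn–Tucker multipliers is nonempty. For each $u\in\Lambda(0)$, we have $y^T\nabla^2L\,y>0$ whenever $y\ne0$ and $\nabla g_i^Ty=0$ for all $i\in S(u)$.

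These are implied by the assumptions of [4, Theorem 2.1].

Fix an admissible $\varphi$ and put $\beta=-\varphi'$. Integrating (1.1) gives

$$\lambda^{-b}\le\beta(\lambda t)/\beta(t)\le\lambda^{-1}\qquad(\lambda\ge1).\tag{2.1}$$

Two lengths $\omega=\omega(r)$ and $\sigma=\sigma(r)$ govern the analysis. They are defined by

$$r\beta(\omega)=1,\qquad r\beta(\sigma)=\sigma.$$

Thus $\omega$ is the slack that the barrier leaves in a constraint with multiplier 1, and $\sigma$ is the slack that equals its own multiplier. Both tend to 0 with $r$, and we set $\sigma(0)=0$.

The function $\chi(t)=r\beta(t)/t$ satisfies $\chi(\sigma)=1$, $\chi(\omega)=1/\omega$ and

$$\lambda^{-b-1}\le\chi(\lambda t)/\chi(t)\le\lambda^{-2}\qquad(\lambda\ge1).\tag{2.2}$$

Hence $\omega\le\sigma\le\sqrt\omega$ for small $r$. The ratio in (1.2) at $t=\sqrt\omega$ is $\chi(\sqrt\omega)$, so (2.2) also shows that

$$\text{(1.2) holds}\iff\sigma^2/\omega\to0\ \text{ as } r\downarrow0.\tag{2.3}$$

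The penalty function is

$$W(x,\epsilon,r)=f+r\sum_{i\in I}\varphi(g_i)+\frac1{2\omega}\sum_{i\in E}g_i^2 .$$

For the logarithm $\omega=r$, and this is the function of [4]. For $\varphi=1/t$ we have $\omega=\sqrt r$, the scaling used in [5]. Put

$$u_i=r\beta(g_i),\quad d_i=r\varphi''(g_i)\quad(i\in I),\qquad u_i=-g_i/\omega,\quad d_i=1/\omega\quad(i\in E).\tag{2.4}$$

Then $DW=DL$, and

$$Q(\xi)\equiv\hat\xi^TD^2W\,\hat\xi=\hat\xi^TD^2L\,\hat\xi+\sum_i d_i\,(Dg_i\,\hat\xi)^2 .\tag{2.5}$$

For $r>0$, a *stationary point* is a zero of $\nabla W$ with $g_i>0$ $(i\in I)$, and its multiplier is given by (2.4). For $r=0$ it is a Kuhn–Tucker point of $\mathrm P(\epsilon)$, with any of its multipliers.

Let $I^*$ index the inequalities binding at $(x^*,0)$. Define weights $\kappa_i=\kappa_i(u)$ by $\kappa_i=u_i$ on $I^*$, $\kappa_i=1$ on $E$, and $\kappa_i=0$ otherwise. The letter $C$ denotes constants independent of $\epsilon$ and $r$.

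**Lemma 2.1** (the trajectory and its energy inequality). *Under* (i)–(iii) *there are a closed ball $X$ about $x^*$, a bounded open interval $\Omega\ni0$ and positive constants $r_0,c,\mu_0,C$ such that the following hold for $\epsilon\in\Omega$ and $0\le r<r_0$.*

(a) *$X$ contains exactly one stationary point $x_r(\epsilon)$. It is interior to $X$, it minimizes $W$ over $X$ (or solves $\mathrm P(\epsilon)$ over $X$, if $r=0$), and it is continuous in $(\epsilon,r)$. The Mangasarian–Fromovitz condition holds at $x(\epsilon)\equiv x_0(\epsilon)$.*

(b) *Its multipliers satisfy $|u|\le C$, and the matrix*
$$H=\nabla^2L+c\sum_i\kappa_i\nabla g_i\nabla g_i^T$$
*has all eigenvalues at least $2\mu_0$. As $(\epsilon,r)\to(\bar\epsilon,0)$ with $\bar\epsilon\in\Omega$, the multipliers cluster only in the multiplier set $\Lambda(\bar\epsilon)$ of $x(\bar\epsilon)$.*

(c) *For $r>0$, $x_r$ is $C^1$. The values $v_r(\epsilon)=W(x_r(\epsilon),\epsilon,r)$ converge to $v(\epsilon)=f(x(\epsilon),\epsilon)$ as $r\downarrow0$. Moreover $v_r'=L_\epsilon$, $|v_r'|\le C$, and*

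$$\mu_0|x_r'|^2-C\ \le\ v_r''=Q(x_r')=\min_\xi Q(\xi)\ \le\ C/\omega .\tag{2.6}$$

**Proof.** Consider stationary points with $(x,\epsilon,r)\to(x^*,0,0)$. Their multipliers on $I\setminus I^*$ tend to zero. If the multipliers were unbounded, a normalized limit would contradict (ii). They are therefore bounded and cluster in the compact set $\Lambda(0)$.

By (iii) and Finsler's lemma, for each $u\in\Lambda(0)$ the matrix $H$ at $(x^*,0)$ is positive definite when $c$ is large. Since $H$ increases with $c$, compactness gives one $c$ that serves for all of $\Lambda(0)$. We can thus choose $X,\Omega,r_0$ so small that the bounds in (b) hold at all stationary points in $X$. We also arrange that $1/\omega\ge c$, and that on $X\times\Omega$ we have $g_i\le1/c$ for $i\in I^*$, the other inequalities are bounded away from zero, and (ii) holds at all feasible points.

To prove uniqueness, let $x^\circ\in X$ be stationary, with multiplier $u$ and constraint values $g_i^\circ$. Define

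$$K(x)=L(x,\epsilon,u)+\frac c2\sum_i\kappa_i\,(g_i(x,\epsilon)-g_i^\circ)^2 .$$

Then $\nabla K(x^\circ)=0$ and $\nabla^2K(x^\circ)=H$. By uniform continuity, $K$ is strongly convex on $X$ if $X$ was chosen small enough.

Suppose $r>0$ and $i\in I^*$. By (2.1), $|1-\beta(t)/\beta(g_i^\circ)|\ge|t-g_i^\circ|/t\ge c|t-g_i^\circ|$ for $0<t\le1/c$. Integration gives

$$r\varphi(g_i)-r\varphi(g_i^\circ)\ge-u_i(g_i-g_i^\circ)+\frac c2\kappa_i(g_i-g_i^\circ)^2 .$$

The corresponding inequality for each other penalty term follows from convexity or from $1/\omega\ge c$. Thus $W(x)-W(x^\circ)\ge K(x)-K(x^\circ)$. When $r=0$ the same bound holds for $f$ at feasible points, since $u_ig_i\ge\frac c2u_ig_i^2$ on $I^*$. Every stationary point in $X$ is consequently the unique minimizer over $X$. In particular, $x^*$ is the unique solution of $\mathrm P(0)$ in $X$.

For existence, (ii) and the implicit function theorem provide continuous curves $\tilde x(\epsilon)$, with $\tilde x(0)$ arbitrarily near $x^*$, that satisfy the equalities exactly and the inequalities strictly. So minimizers over $X$ exist for small $(\epsilon,r)$. Comparison with $\tilde x(\epsilon)$ shows that their cluster points, as $(\epsilon,r)\to(0,0)$, are feasible and optimal for $\mathrm P(0)$ in $X$, and hence equal $x^*$. After shrinking $\Omega$ and $r_0$, the minimizers are interior and therefore stationary.

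Limits of stationary points with bounded multipliers are stationary. Together with uniqueness, this gives continuity and the last assertion of (b).

Now let $r>0$. By (2.1), for $i\in I$, we have $u_i\ge\omega/g_i$ if $g_i\le\omega$, and $u_ig_i\le\omega$ if $g_i\ge\omega$. Since $u$ is bounded,

$$g_i\ge\frac\omega C,\quad u_ig_i\le C\omega,\quad \frac{u_i}{g_i}\le d_i\le\frac{Cu_i}\omega\quad(i\in I),\qquad |g_i|\le C\omega\quad(i\in E).\tag{2.7}$$

In particular $d_i\ge c\kappa_i$. So $\nabla^2W\succeq H$, and $x_r$ is $C^1$ by the implicit function theorem. Differentiating $\nabla W=0$ gives

$$(D^2W\,(x_r',1))_x=0 .\tag{2.8}$$

Thus $x_r'$ minimizes $Q$. Also $v_r'=W_\epsilon=L_\epsilon$, which is bounded, and $v_r''=Q(x_r')$. The inequalities in (2.6) follow from $Q(\xi)\ge2\mu_0|\xi|^2-C(1+|\xi|)$ and $Q(0)\le C/\omega$.

Finally, $\varphi(t)/\beta(t)\to0$ as $t\downarrow0$, by l'Hôpital's rule and (1.1). Since $r=1/\beta(\omega)$, (2.1) and (2.7) show that all penalty terms tend to zero. Hence $v_r\to v$. ∎

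Integrating (2.6) gives

$$\int_\Omega|x_r'|^2\,d\epsilon\le C.\tag{2.9}$$

Therefore $x$ is absolutely continuous and $x_r'\to x'$ weakly in $L^2(\Omega)$, so the mean-square error is well defined.

The functions $v_r+C\epsilon^2$ and $v+C\epsilon^2$ are convex. Hence $v$ has one-sided derivatives $v_\pm'$, and all cluster points of $v_r'(\epsilon)$ lie in $[v_-'(\epsilon),v_+'(\epsilon)]$. Approach $\bar\epsilon$ from either side through points where $v$ is differentiable, letting $r$ decrease fast enough, and use $v_r'=L_\epsilon$. This gives

$$v_\pm'(\bar\epsilon)=L_\epsilon(\bar p,u^\pm)\quad\text{for some }u^\pm\in\Lambda(\bar\epsilon).\tag{2.10}$$

Here and below, $\bar x=x(\bar\epsilon)$ and $\bar p=(\bar x,\bar\epsilon)$.

Part (a) of the next lemma is an instance of known error bounds [7, 14]. We include its short proof.

**Lemma 2.2** (local position of the trajectory). *Fix $\bar\epsilon\in\Omega$ and let $p=(x_r(\epsilon),\epsilon)$. For $(\epsilon,r)$ near $(\bar\epsilon,0)$, with constants that may depend on $\bar\epsilon$:*

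(a) *$|x_r(\epsilon)-\bar x|\le C(|\epsilon-\bar\epsilon|+\sigma)$ for $r\ge0$;*

(b) *for $r>0$ and any $u^*\in\Lambda(\bar\epsilon)$,*
$$[L_\epsilon(\bar p,u^*)-v_r'(\epsilon)](\epsilon-\bar\epsilon)+\sum_{i\in I}u_i^*g_i(p)\le C(\omega+|p-\bar p|^2).$$

**Proof.** If (a) fails, there are stationary points $x^k$, with multipliers $u^k$, such that $\delta_k=|x^k-\bar x|\to0$ and $|\epsilon_k-\bar\epsilon|+\sigma_k=o(\delta_k)$. Pass to a subsequence along which $(x^k-\bar x)/\delta_k\to y$, $u^k\to u\in\Lambda(\bar\epsilon)$, and the set $G=E\cup\{i\in I:u_i^k>\sigma_k\}$ is constant.

For $i\in G$ we have $g_i(p^k)=O(\sigma_k)$. Hence $g_i(\bar p)=0$ and $\nabla g_i(\bar p)^Ty=0$. For $i\notin G$ we have $u_i=0$ and $u_i^k=o(\delta_k)$. Stationarity gives

$$\nabla L(p^k,u^k)-\nabla L(\bar p,u^k)=\sum_i(u_i^k-u_i)\nabla g_i(\bar p).$$

Multiplying by $y^T/\delta_k$ and taking limits yields $y^T\nabla^2L(\bar p,u)y=0$. Since $S(u)\subset G$, this means $y^THy=0$, which is impossible for a unit vector.

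For (b), let $u$ be the multiplier at $p$. Since $\nabla L(\bar p,u^*)=\nabla L(p,u)=0$,

$$L(p,u^*)=f(\bar p)+L_\epsilon(\bar p,u^*)(\epsilon-\bar\epsilon)+O(|p-\bar p|^2),$$
$$L(\bar p,u)=L(p,u)-v_r'(\epsilon)(\epsilon-\bar\epsilon)+O(|p-\bar p|^2).$$

Adding these gives

$$[L_\epsilon(\bar p,u^*)-v_r'(\epsilon)](\epsilon-\bar\epsilon)+\sum_iu_i^*g_i(p)=\sum_iu_i\,[g_i(p)-g_i(\bar p)]+O(|p-\bar p|^2).$$

Now use (2.7) and $u_ig_i(\bar p)\ge0$. ∎

Let $B(\epsilon)$ be the set of binding indices at $x(\epsilon)$, including $E$. The *type* of $\epsilon$ is the pair formed by $B(\epsilon)$ and the family $\{S(u):u\in\Lambda(\epsilon)\}$. Call $\bar\epsilon$ *ordinary* if it is a limit of other points of its own type. There are finitely many types, and a subset of the line has at most countably many isolated points. Hence all but countably many points of $\Omega$ are ordinary.

At an ordinary point, all multipliers give the same first and second order information.

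**Lemma 2.3** (ordinary parameter values). *If $\bar\epsilon$ is ordinary, there are $\xi\in\mathbb R^n$ and numbers $\ell,q,A$ with the following properties. The derivatives in* (a) *and* (b) *are evaluated at $\bar p$.*

(a) *$Dg_i\,\hat\xi=0$ for $i\in B(\bar\epsilon)$.*

(b) *For every $u\in\Lambda(\bar\epsilon)$, we have $\hat\xi^TD^2L\,\hat\xi=q$ and $(D^2L\,\hat\xi)_x=\sum\lambda_i\nabla g_i$ for some $\lambda$ with $|\lambda_i|\le A\kappa_i(u)$.*

(c) *$v(\bar\epsilon+t)\le v(\bar\epsilon)+\ell t+\frac12qt^2+o(t^2)$ as $t\to0$.*

(d) *Given $\eta>0$, for all $(\epsilon,r)$ sufficiently near $(\bar\epsilon,0)$ with $r>0$,*
$$Q(\xi+\zeta)\ge q-\eta+\mu_0|\zeta|^2\qquad\text{for all }\zeta\in\mathbb R^n.$$

**Proof.** Take points $\epsilon_k=\bar\epsilon+t_k$ of the same type as $\bar\epsilon$, with $0\ne t_k\to0$, and put $p^k=(x(\epsilon_k),\epsilon_k)$. By Lemma 2.2(a) we may assume that $(p^k-\bar p)/t_k$ converges to some $\hat\xi$. The same constraints bind at $p^k$ and at $\bar p$, which proves (a). It also gives, for every $u\in\Lambda(\bar\epsilon)$,

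$$v(\epsilon_k)=L(p^k,u)=v(\bar\epsilon)+t_kL_\epsilon+\tfrac12t_k^2\,\hat\xi^TD^2L\,\hat\xi+o(t_k^2).$$

The left side does not involve $u$. So $\ell=L_\epsilon$ and $q=\hat\xi^TD^2L\,\hat\xi$ are independent of $u$.

Let $u$ be a vertex of the polytope $\Lambda(\bar\epsilon)$. The gradients indexed by $S(u)$ are then independent. By equality of types there is $u^k\in\Lambda(\epsilon_k)$ with $S(u^k)=S(u)$, and

$$\nabla L(p^k,u)/t_k=\sum_{i\in S(u)}\frac{u_i^k-u_i}{t_k}\,\nabla g_i(p^k).$$

The left side tends to $(D^2L\,\hat\xi)_x$, so by independence the coefficients converge. This proves (b) at the finitely many vertices. Since $L$ and $\kappa$ are affine in $u$, convex combinations give (b) in general.

For (c), consider the linear program in $z$

$$\min\ \nabla f^Tz+\tfrac12\hat\xi^TD^2f\,\hat\xi\quad\text{s.t.}\quad\nabla g_i^Tz+\tfrac12\hat\xi^TD^2g_i\,\hat\xi\ge0\quad(i\in B(\bar\epsilon)),$$

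with equality for $i\in E$. Its dual maximizes $\frac12\hat\xi^TD^2L\,\hat\xi$ over $\Lambda(\bar\epsilon)$, so its value is $q/2$. Given $\eta>0$, add a small Mangasarian–Fromovitz direction to a solution. This gives a feasible $z$ with strict inequalities and value at most $q/2+\eta$.

By (a), the point $\bar x+t\xi+t^2z$ satisfies the equalities of $\mathrm P(\bar\epsilon+t)$ up to $o(t^2)$. A correction of size $o(t^2)$ therefore makes it feasible for small $|t|$. Since $Df\,\hat\xi=DL\,\hat\xi=\ell$, its objective value is at most $v(\bar\epsilon)+\ell t+(q/2+\eta)t^2+o(t^2)$. This proves (c).

For (d), fix $N>0$. By (2.4) and (2.7), near $(\bar\epsilon,0)$ we have $d_i\ge(c+N)\kappa_i$ for $i\in B(\bar\epsilon)$. In (2.5), replace these $d_i$ by $(c+N)\kappa_i$ and the others by zero. The result is a lower bound for $Q(\xi+\zeta)$ which is quadratic in $\zeta$, with coefficients continuous in $(p,u)$. At $p=\bar p$ and $u\in\Lambda(\bar\epsilon)$ it equals, by (a) and (b),

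$$q+\zeta^TH\zeta+\sum_i\left[2\lambda_i\nabla g_i^T\zeta+N\kappa_i(\nabla g_i^T\zeta)^2\right]\ \ge\ q+2\mu_0|\zeta|^2-\frac{A^2}N\sum_i\kappa_i .$$

Choose $N$ so that the last term is at most $\eta/2$ on $\Lambda(\bar\epsilon)$. By Lemma 2.1(a) and (b), passing to the actual $(p,u)$ costs only $o(1)(1+|\zeta|^2)$. This proves (d). ∎

## 3. Approximation of sensitivity information over a range of the parameter

Throughout this section $\varphi$ is admissible, and $\Omega$ is the interval of Lemma 2.1.

**Theorem 3.1** (convergence outside a countable set). *If* (i)–(iii) *hold, then at every ordinary $\bar\epsilon$ the solution $x$ is differentiable and $x_r'(\bar\epsilon)\to x'(\bar\epsilon)$. Consequently $x_r'\to x'$ in $L^p(\Omega)$ for $1\le p<2$.*

**Proof.** By (2.6) and Lemma 2.3(d), near $(\bar\epsilon,0)$,

$$v_r''\ge q-\eta+\mu_0|x_r'-\xi|^2 .\tag{3.1}$$

Integrating against $\max(0,h-|\epsilon-\bar\epsilon|)$ gives

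$$v_r(\bar\epsilon+h)+v_r(\bar\epsilon-h)-2v_r(\bar\epsilon)\ge(q-\eta)h^2+\frac{\mu_0h}2\int_{|\epsilon-\bar\epsilon|<h/2}|x_r'-\xi|^2\,d\epsilon .$$

Let $r\downarrow0$ and use Lemma 2.3(c). Since $\eta$ is arbitrary,

$$\limsup_{r\downarrow0}\int_{|\epsilon-\bar\epsilon|<h}|x_r'-\xi|^2\,d\epsilon=o(h)\qquad(h\downarrow0).\tag{3.2}$$

The Cauchy–Schwarz inequality now gives $x(\bar\epsilon+t)-\bar x-t\xi=o(t)$. Thus $x'(\bar\epsilon)=\xi$.

Next fix $\epsilon=\bar\epsilon$. By (3.1) and $v_r''=\min Q$, it suffices to find $\zeta=\zeta(r)$ with $Q(\xi+\zeta)\to q$.

Let $e=x_r(\bar\epsilon)-\bar x$ and $p=(x_r(\bar\epsilon),\bar\epsilon)$. Lemma 2.2(a) gives $e=O(\sigma)=O(\sqrt\omega)$. Let $u^*$ be the average of the vertices of $\Lambda(\bar\epsilon)$, so that $S=S(u^*)$ contains $S(u)$ for every $u\in\Lambda(\bar\epsilon)$. Lemma 2.2(b) and (2.7) give $g_i(p)=O(\omega)$ for $i\in S$. Hence

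$$\nabla g_i(\bar p)^Te=O(\omega)\qquad(i\in S).\tag{3.3}$$

For $i\in B(\bar\epsilon)$, Lemma 2.3(a) gives

$$\rho_i\equiv Dg_i(p)\hat\xi=e^T(D^2g_i(\bar p)\hat\xi)_x+o(\sqrt\omega).$$

Suppose $\tau$ is supported in $S$ and $\sum\tau_i\nabla g_i(\bar p)=0$. Then $u^*+s\tau\in\Lambda(\bar\epsilon)$ for small $s$. Apply Lemma 2.3(b) to this multiplier and to $u^*$, and subtract. It follows that $\sum\tau_i(D^2g_i(\bar p)\hat\xi)_x$ lies in the span of the $\nabla g_i(\bar p)$, $i\in S$. By (3.3), $\sum\tau_i\rho_i=o(\sqrt\omega)$.

Thus $(\rho_i)_{i\in S}$ is within $o(\sqrt\omega)$ of the range of the map $\zeta\mapsto(\nabla g_i(\bar p)^T\zeta)_{i\in S}$. We can therefore choose $\zeta=O(\sqrt\omega)$ such that

$$Dg_i(p)(\xi+\zeta,1)=o(\sqrt\omega)\qquad(i\in S).$$

With this choice every term of the sum in (2.5) tends to zero:

- For $i\in S$, we have $d_i\le C/\omega$ and the squared factor is $o(\omega)$.
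- For $i\in B(\bar\epsilon)\setminus S$, the squared factor is $O(\omega)$, while $d_i\le Cu_i/\omega$ and $u_i\to0$.
- For nonbinding $i$, we have $d_i\to0$.

The first term of (2.5) tends to $q$ by Lemmas 2.1(b) and 2.3(b). Hence $x_r'(\bar\epsilon)\to\xi$.

Convergence in $L^p$ follows from almost everywhere convergence, (2.9) and Vitali's convergence theorem. ∎

To describe the case $p=2$, let $J(\epsilon)=v_+'(\epsilon)-v_-'(\epsilon)\ge0$. Let $\mu(\epsilon)\in[2\mu_0,\infty]$ be the modulus in the strong second order condition at $x(\epsilon)$:

$$\mu(\epsilon)=\inf\{y^T\nabla^2L\,y:\ u\in\Lambda(\epsilon),\ |y|=1,\ \nabla g_i^Ty=0\ \ (i\in S(u))\}.$$

**Theorem 3.2** (location and size of the squared error). *If* (i)–(iii) *hold, then for every compact interval $\Omega'\subset\Omega$,*

$$\limsup_{r\downarrow0}\int_{\Omega'}|x_r'-x'|^2\,d\epsilon\le\sum_{\epsilon\in\Omega'}\frac{J(\epsilon)}{\mu(\epsilon)} .\tag{3.4}$$

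**Proof.** By (2.9), the measures $|x_r'-x'|^2d\epsilon$ have bounded mass. Let $m$ be their weak-star limit along a sequence that realizes the upper limit in (3.4). That upper limit is at most $m(\Omega')$.

At an ordinary $\bar\epsilon$, weak lower semicontinuity shows that (3.2) also holds with $x'$ in place of $x_r'$. Thus $m((\bar\epsilon-h,\bar\epsilon+h))=o(h)$. By the Vitali covering lemma, the set of ordinary points has $m$-measure zero. Its complement is countable, so $m$ is purely atomic. Since $x'\in L^2$, its atoms satisfy

$$m(\{\bar\epsilon\})\le\Delta(\bar\epsilon)\equiv\lim_{h\downarrow0}\limsup_{r\downarrow0}\int_{|\epsilon-\bar\epsilon|<h}|x_r'|^2\,d\epsilon .\tag{3.5}$$

Take $0<\mu'<\mu(\bar\epsilon)$. As in Lemma 2.1, there is $c'$ such that the eigenvalues of $\nabla^2L+c'\sum\kappa_i\nabla g_i\nabla g_i^T$ at $\bar p$ exceed $\mu'$ for all $u\in\Lambda(\bar\epsilon)$. Near $(\bar\epsilon,0)$ we have $d_i\ge c'\kappa_i$ for $i\in B(\bar\epsilon)$, and so $v_r''\ge\mu'|x_r'|^2-C$. Integration gives $\Delta(\bar\epsilon)\le J(\bar\epsilon)/\mu'$. Let $\mu'\uparrow\mu(\bar\epsilon)$. ∎

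By (2.10), $J$ vanishes if the multipliers are unique or the constraints do not involve $\epsilon$. In those cases every admissible barrier gives mean-square convergence. In general the outcome depends on the barrier.

**Theorem 3.3** (criterion for mean-square convergence). *For an admissible barrier, the following are equivalent.*

(a) *Condition* (1.2) *holds.*

(b) *For every problem satisfying* (i)–(iii), *$x_r'\to x'$ in $L^2$ on compact subintervals of $\Omega$.*

(c) *This convergence holds for the single problem*
$$\min\ x_2+x_1^2\quad\text{s.t.}\quad x_2-\epsilon-x_1^2\ge0,\quad x_2+\epsilon\ge0,\quad x_1\ge0 .$$

**Proof.** Example 1 below shows that this problem satisfies (i)–(iii), so that (b) implies (c), and that (c) implies (a).

Assume (a). By the preceding proof it suffices to show that $\Delta(\bar\epsilon)=0$ for every $\bar\epsilon\in\Omega$. Translate the parameter so that $\bar\epsilon=0$, and fix $T>0$. By (2.3) and Lemma 2.2(a),

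$$|p-\bar p|=o(\sqrt\omega)\quad\text{uniformly for }|\epsilon|\le T\omega,\qquad p=(x_r(\epsilon),\epsilon).\tag{3.6}$$

We treat the regions outside and inside this window separately.

*Outside the window.* Apply Lemma 2.2(b) at $\epsilon=T\omega$, with the multiplier $u^+$ of (2.10). This gives

$$v_r'(T\omega)\ge v_+'(0)-C/T-o(1),$$

with $C$ independent of $T$. Integrating (2.6), we obtain

$$\mu_0\limsup_{r\downarrow0}\int_{T\omega}^h|x_r'|^2\,d\epsilon\le v_+'(h)-v_+'(0)+Ch+C/T .$$

The right side tends to $C/T$ as $h\downarrow0$. The same argument with $u^-$ applies on $[-h,-T\omega]$.

*Inside the window.* We claim that

$$\sup_{|\epsilon|\le T\omega}\sqrt\omega\,|x_r'(\epsilon)|\to0 .\tag{3.7}$$

Take any $r_k\downarrow0$ and $|\epsilon_k|\le T\omega_k$. By (2.6), the vectors $z^k=\sqrt{\omega_k}\,(x_{r_k}'(\epsilon_k),1)$ are bounded. Pass to a subsequence along which $z^k\to(y,0)$, $u^k\to u\in\Lambda(\bar\epsilon)$, and each $d_i^k$ converges in $[0,\infty]$. We must show that $y=0$.

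Let $G=\{i:d_i^k\to\infty\}$. By (2.4) and (2.7), $G\supset S(u)$. From (2.5) and (2.6),

$$\sum_id_i^k\,(Dg_i(p^k)z^k)^2\le C .$$

For $i\in G$ this implies $\nabla g_i(\bar p)^Ty=0$. Since $d_i^k\le C/\omega_k$, it also shows that the numbers $a_i^k=d_i^k\,Dg_i(p^k)z^k$ are $O(\omega_k^{-1/2})$.

Multiply (2.8) by $\sqrt{\omega_k}\,y^T$ to obtain

$$y^T(D^2L(p^k,u^k)z^k)_x+\sum_ia_i^k\,\nabla g_i(p^k)^Ty=0 .$$

For $i\in G$, (3.6) gives $\nabla g_i(p^k)^Ty=o(\sqrt{\omega_k})$, so these terms tend to zero. For $i\notin G$, the term tends to $(\lim d_i^k)(\nabla g_i(\bar p)^Ty)^2\ge0$. Therefore $y^THy=y^T\nabla^2L(\bar p,u)y\le0$, and $y=0$. This proves (3.7).

By (3.7), the integral of $|x_r'|^2$ over the window tends to zero. Hence $\Delta(\bar\epsilon)\le C/T$ for every $T$, and (b) follows. ∎

## 4. Examples and extensions

In this section $x_j(\epsilon,r)$ denotes the $j$th component of the trajectory. The first two examples use the problem

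$$\mathrm P_\psi(\epsilon)\qquad\min\ x_2+\psi(x_1)\quad\text{s.t.}\quad g_1=x_2-\epsilon-x_1^2\ge0,\quad g_2=x_2+\epsilon\ge0,\quad g_3=x_1\ge0,$$

where $\psi=\delta x_1^2$ with $\delta>0$, or $\psi=x_1^4$. The problem is convex, and its unique solution is $x(\epsilon)=(0,|\epsilon|)$. The true sensitivity of $x_1$ is thus identically zero.

At $\epsilon=0$ the vector $(1,1)$ verifies (ii). The multipliers are the $u\ge0$ with $u_1+u_2=1$ and $u_3=0$. For $\psi=\delta x_1^2$ we have $\nabla^2L=\operatorname{diag}(2\delta+2u_1,0)$, and the subspace in (iii) is $\{y_2=0\}$. So (i)–(iii) hold for every $\delta>0$. For $\psi=x_1^4$, condition (iii) fails.

**Example 1** (necessity of the criterion). Let $\psi=x_1^2$ and let $\varphi$ be admissible. With $u=u_1\in(0,1)$, the stationary points are described by

$$r\beta(g_1)=u,\qquad r\beta(g_2)=1-u,\qquad\chi(x_1)=2(1+u),\qquad2\epsilon=g_2-g_1-x_1^2 .$$

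Consider the two points with $u=1/3$ and $u=2/3$. At both, (2.1) gives $g_1,g_2\in[\omega,3\omega]$, and (2.2) gives $x_1\in[\sigma/2,\sigma]$. Since $\sigma^2\le\omega$, both have $|\epsilon|\le2\omega$.

The two values of $\chi(x_1)$ have ratio $5/4$. By (2.2), the two values of $x_1$ therefore differ by at least $\gamma\sigma$, where $\gamma=\frac12[(5/4)^{1/(b+1)}-1]$. Hölder's inequality gives

$$\int_{-2\omega}^{2\omega}|\partial_\epsilon x_1(\epsilon,r)|^p\,d\epsilon\ge\frac{(\gamma\sigma)^p}{(4\omega)^{p-1}}\qquad(p\ge1).\tag{4.1}$$

Mean-square convergence thus forces $\sigma^2/\omega\to0$. By (2.3), this completes the proof of Theorem 3.3.

The barrier holds $x_1$ at a distance of order $\sigma$ from its bound. That distance changes by a fixed fraction when the multiplier passes from $g_2$ to $g_1$, and the passage takes a parameter interval of length only $O(\omega)$. For the logarithm, the result is a spurious sensitivity of order $r^{-1/2}$ on an interval of length of order $r$.

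Since $\sigma/\omega\to\infty$ by (2.1), no admissible barrier has uniformly bounded estimates on this problem. For $\varphi=t^{-q}$, (4.1) excludes convergence in $L^p$ for $p\ge q+2$.

**Example 2** (self-concordant barriers). Let $F_\epsilon$ be any $\nu$-self-concordant barrier for the feasible set of $\mathrm P_\psi(\epsilon)$, with $\nu$ independent of $\epsilon$. We use only two standard properties [11, Theorems 4.1.5 and 4.2.4]. At every interior point $x$,

$$h^T\nabla^2F_\epsilon(x)h\ge1\quad\text{if }x+h\text{ is not interior},\tag{4.2}$$

$$\nabla F_\epsilon(x)^T(z-x)\le\nu\quad\text{if }z\text{ is feasible}.\tag{4.3}$$

**Theorem 4.1** (lower bound for all self-concordant barriers). *Let $x(\epsilon,r)$ minimize $f+rF_\epsilon$ for $\mathrm P_\psi(\epsilon)$, and suppose it is continuously differentiable in $\epsilon$. Put $M=\nu+2$ and $R=16M^3$, and define $T>0$ by $\psi(\sqrt T)=r$. Then*

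$$\int_{-T}^0|\partial_\epsilon x_1(\epsilon,r)|^2\,d\epsilon\ \ge\ \frac1{16M^2}\left\lfloor\frac{\ln(T/r)}{\ln R}\right\rfloor .\tag{4.4}$$

*Consequently, on any fixed interval about $0$:*

(a) *if $\psi=\delta x_1^2$ with $0<\delta\le1/R$, then* (i)–(iii) *hold, but the integrated squared error is at least $1/(16M^2)$ for all small $r$;*

(b) *if $\psi=x_1^4$, then for every $\nu$ the integrated squared error is at least $c_\nu\ln(1/r)$ for all small $r$, where $c_\nu>0$.*

**Proof.** Let $\epsilon=-t$ with $r\le t\le T$, and write $x=x(\epsilon,r)$. We first show that

$$\frac{\sqrt t}{2M}\le x_1\le\sqrt{Mt}.\tag{4.5}$$

The exact solution is $z^*=(0,t)$, with value $t$. Convexity, stationarity and (4.3) give

$$f(x)-t\le\nabla f(x)^T(x-z^*)=r\nabla F_\epsilon(x)^T(z^*-x)\le\nu r .$$

Hence $x_1^2\le x_2+t\le2t+\nu r\le Mt$.

For the lower bound we may assume $x_1<\sqrt t$. The point $z=(\sqrt t,t)$ is feasible, and $f(z)\le t+r\le f(x)+r$. Put $\Phi(\tau)=F_\epsilon(x+\tau(z-x))$ for $0\le\tau<1$. Then

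$$r\Phi'(0)=-\nabla f(x)^T(z-x)\ge f(x)-f(z)\ge-r .$$

The line $x+\tau(z-x)$ has first coordinate zero at $\tau=-s$, where $s=x_1/(\sqrt t-x_1)$. So (4.2) gives $\Phi''(\tau)\ge(\tau+s)^{-2}$, and therefore

$$\Phi'(1/2)\ge-1+\frac1s-\frac1{s+1/2}\ge\frac1s-3 .$$

By (4.3), $\Phi'(1/2)\le2\nu$. Thus $\sqrt t/x_1=1+1/s\le2M$, which proves (4.5).

Now suppose $r\le t$ and $Rt\le T$. By (4.5),

$$x_1(-Rt,r)-x_1(-t,r)\ge2\sqrt{Mt}-\sqrt{Mt}=\sqrt{Mt}.$$

By the Cauchy–Schwarz inequality, the interval $[-Rt,-t]$ contributes at least $M/R=1/(16M^2)$ to the integral. Summing over $t=r,Rr,R^2r,\dots$ gives (4.4). Finally, $T=r/\delta$ in case (a), and $T=\sqrt r$ in case (b). ∎

In case (a), the inverse barrier converges in mean square by Theorem 3.3. It does so in case (b) as well, by direct calculation. For $\varphi=1/t$ and $\psi=x_1^4$, the trajectory is given for $0<u<1$ by

$$4x_1^5+2ux_1^3=r,\qquad g_1=\sqrt{r/u},\qquad g_2=\sqrt{r/(1-u)},\qquad2\epsilon=g_2-g_1-x_1^2 .$$

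Each of $g_2$, $-g_1$ and $-x_1^2$ increases with $u$. Hence $d\epsilon/du\ge\frac14\sqrt r\,u^{-3/2}$. Also $|dx_1/du|\le x_1/(3u)$ and $u/r\le1/(2x_1^3)$. Together these give $|\partial_\epsilon x_1|\le x_1^{-1/2}$. Since $x_1$ is monotone and at most $r^{1/5}$,

$$\int_{-\infty}^\infty|\partial_\epsilon x_1|^2\,d\epsilon\le\int_0^{r^{1/5}}x_1^{-1/2}\,dx_1=2r^{1/10}.$$

For $x_2=g_2-\epsilon$, the same monotonicity gives $|\partial_\epsilon x_2|\le1$. Also $x_2\to|\epsilon|$, because $\min(g_1,g_2)\le\sqrt{2r}$. Thus

$$\int_{-h}^h|\partial_\epsilon x_2-\operatorname{sgn}\epsilon|\,d\epsilon=2h-x_2(h,r)-x_2(-h,r)+2x_2(0,r)\to0 .$$

The integrand is at most 2, so its square also has integral tending to zero.

**Example 3** (the constant in Theorem 3.2 is best possible). For $0<\alpha<1$, consider

$$\min\ x_3+\tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_3-\epsilon+\alpha x_1x_2\ge0,\quad x_3+\epsilon-\alpha x_1x_2\ge0,\quad x_2\ge0,$$

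with the last constraint listed $N$ times. The solution is $(0,0,|\epsilon|)$. At $\epsilon=0$ the multipliers have $u_1+u_2=1$ and all other components zero. Conditions (i)–(iii) hold, with $J(0)=2$ and $\mu(0)=1-\alpha$. The right side of (3.4) is therefore $2/(1-\alpha)$.

For the logarithmic barrier, put $\lambda=u_1-u_2\in(0,1)$. Stationarity gives

$$x_2^2=\frac{Nr}{1-\alpha^2\lambda^2},\qquad x_1=\alpha\lambda x_2,\qquad\epsilon=\frac{x_1^2}\lambda+\frac{2r\lambda}{1-\lambda^2}.$$

Replacing $\lambda$ by $-\lambda$ reverses the signs of $x_1$ and $\epsilon$. Both points tend to the origin with $r$, so they lie on the trajectory of Lemma 2.1.

By the Cauchy–Schwarz inequality, the integrated squared error between them is at least $2x_1^2/\epsilon$. This number is independent of $r$ and tends to $2\lambda$ as $N\to\infty$. Taking $\lambda$ near 1 and $\alpha$ near 0 shows that the right side of (3.4) cannot be multiplied by any constant less than 1.

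**Example 4** (an exceptional point on a smooth solution). Minimize $x_2+\frac12(x_1-\epsilon)^2$ subject to $x_2\ge0$ and $x_2-\frac12x_1^2\ge0$. Conditions (i)–(iii) hold, and $x(\epsilon)=(\epsilon/2,\epsilon^2/8)$.

For any admissible barrier, $(1+u_2)x_1(\epsilon,r)=\epsilon$, and $u_1=u_2=\frac12$ at $\epsilon=0$. The estimate of $x_1'(0)=1/2$ is thus $2/3$ for every $r$. The exceptional set in Theorem 3.1 cannot be omitted, even when the solution is a polynomial.

We conclude with the extension to several parameters.

**Corollary 4.1** (vector parameters). *Let $\epsilon\in\mathbb R^k$, let* (i)–(iii) *hold, and let $\varphi$ be admissible. On a cube about $0$, the Jacobians $\partial x_r/\partial\epsilon$ converge to $\partial x/\partial\epsilon$ almost everywhere and in $L^p$ for $1\le p<2$. They converge in $L^2$ for all such problems if and only if* (1.2) *holds.*

**Proof.** The proof of Lemma 2.1 applies with $\Omega$ an open cube. It gives (2.6) and (2.9) on every line parallel to a coordinate axis, with constants independent of the line. The later arguments use only the estimates obtained in that lemma, so they apply on each such line.

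Fubini's theorem gives almost everywhere convergence. On a smaller closed cube, (2.9) dominates the line integrals of the error, and dominated convergence gives the assertions in norm. Necessity follows from Example 1, with dummy parameters added. ∎

## 5. Computational implications

For every barrier, the estimate is obtained from the linear system (2.8), whose matrix is the one used by Newton's method. Replacing the logarithm by an inverse power does not change this procedure.

The difference appears when squared sensitivities are averaged, as in derivative-based global sensitivity measures [17] or in the second moment of a sampled gradient. Suppose $\epsilon$ has a bounded density supported in a compact subinterval of $\Omega$. Under (i)–(iii), inverse powers give the correct limiting second moment. In Example 1, if the density is bounded below near zero, the logarithm assigns a second moment bounded away from zero to a variable that does not depend on $\epsilon$.

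These statements concern exact minimizers. We make no claim about the cost of computing them.

## 6. A note on related work

The consistency of barrier and penalty derivatives at nondegenerate solutions has recently been revisited for differentiable optimization [6, 9]. Zuliani, Balta and Lygeros [19] obtain differentiability by regularizing the problem. For the quadratic programs of linear model predictive control, Pfrommer et al. [13] show that the logarithmic-barrier Jacobian interpolates between the Jacobians of the affine pieces. Example 1 shows that, once one constraint is convex quadratic, this Jacobian need not even stay bounded.

Several of our tools come from earlier work. The case $r=0$ of Lemma 2.1(a) is due to Kojima [8]. The use of linear programming duality in Lemma 2.3(c) is standard in second order perturbation analysis [2, 16]. The displacement of order $\sqrt r$ in the absence of strict complementarity is analyzed in [18]. Describing a loss of strong convergence by an atomic measure follows Lions [10].

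Estimate (4.5) rests on the principle that the sublevel sets locate the central path of any self-concordant barrier, up to factors depending on $\nu$. Allamigeon, Gaubert and Vandame [1] used that principle to bound iteration counts from below. Here it is applied across neighboring values of the parameter, to bound derivatives from below.
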